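\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of the Convergence of Vanilla Adam\\ under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether Adam converges without clipping when the gradient noise has infinite variance is a basic question in stochastic optimization. Oowada and Iiduka recently stated a convergence theorem for vanilla Adam under $\hh$-H\"older smoothness and a bounded $\pp$-th noise moment. We give a short, elementary proof. The non-asymptotic part takes under a page and has explicit constants that do not involve the dimension. The theorem needs a condition on the second-moment parameters $\beta_{2,k}$ that its printed statement omits, and we show by a one-dimensional example that it is false without one. The original proof uses $\sup_k\beta_{2,k}<1$. Ours works under that condition and also under $\sum_k(1-\beta_{2,k})^{\pp/2}<\infty$, which holds for the schedule behind their best rate. Repeating the argument under a reweighted probability measure proves the asymptotic part with its printed rate. It also improves their best rate to $O(\log K/K^{\hh/(1+\hh)})$, the rate known for SGD.
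\end{abstract}

\section{Introduction}
Adaptive Moment Estimation (Adam) \citep{kingma} modifies stochastic gradient descent (SGD) \citep{robbins} in two ways. It averages past stochastic gradients, and it divides each coordinate of that average by a root mean square of the same gradients. The numerator and the denominator are then correlated, which biases the update and can prevent convergence even on convex problems \citep{reddi}.

Heavy-tailed noise, which has been observed in neural network training \citep{simsekli}, adds a second difficulty. If the noise has only a $\pp$-th moment with $\pp<2$, the squared gradients may have infinite mean, and the denominator may grow until the method stops moving. A convergence proof must therefore control both the bias and the size of the denominator.

The main theorem of \citet[Theorem 1]{oowada} addresses this setting for the expected risk. It consists of a non-asymptotic bound on the expected squared gradient norm and an asymptotic rate. We prove the bound with one estimate for the bias and one for the denominator, and obtain the rate by applying the same argument a second time. The denominator estimate also identifies a hypothesis that is missing from the printed theorem.

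\subsection{Related Works and Contributions}
\begin{table}[t]
\footnotesize
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Reference & \textbf{Method} & \textbf{Condition used in the proof} & \textbf{Rate}\\ \hline
\citet{yamada} & SGD & -- & $O\big(\log K/K^{\hh/(1+\hh)}\big)$\\ \hline
\citet{oowada} & Adam & $\sup_k\beta_{2,k}<1$ & $O\big((\log K/K^{\hh/(1+\hh)})^{\pp/(1+\pp)}\big)$\\ \hline
Theorem \ref{thm:main}, first part & Adam & either case of \ref{c6}, or $\pp=2$ & $O\big((\log K/K^{\hh/(1+\hh)})^{\pp/(1+\pp)}\big)$\\ \hline
Theorem \ref{thm:main}, second part & Adam & $\sum_k(1-\beta_{2,k})^{\pp/2}<\infty$ & $O\big(\log K/K^{\hh/(1+\hh)}\big)$\\ \hline
\end{tabular}
\caption{Rates for $\min_{k\le K}\E[\|\nabla f(\bm x_k)\|^2]$ with H\"older index $\hh$, tail index $\pp\ge1+\hh$, and learning rate $\alpha_k\propto k^{-1/(1+\hh)}$. For Adam, $\beta_{1,k}$ decays geometrically and $1-\beta_{2,k}\propto k^{-s}$ with $s>2/(1+\hh)$. This schedule satisfies the conditions in the last two rows, but not the one in the second row.}
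\label{tab}
\end{table}

\textbf{Convergence analysis of Adam.} The usual way to handle the bias is to compare the denominator with one that does not depend on the current sample \citep{ward,defossez}. We use the choice of \citet{zaheer}, which deletes the current gradient from the second-moment average. Removing the random denominator by H\"older's inequality goes back to \citet{ward}. A scalar denominator can instead be cancelled by multiplying the descent inequality by it \citep{kavis}; \citet[Theorem 4.2]{liua} does this under heavy-tailed noise for bounded objectives. Our reweighting is a relative of that device which allows coordinate-wise denominators and unbounded objectives. We do not know of an earlier use of it for Adam.

\textbf{Adam under heavy-tailed noise.} \citet{fatkhullin} and \citet{yamada} analyzed SGD by pairing H\"older smoothness with a $\pp$-th noise moment. \citet{liub} and \citet{pang} treated Adam with randomly scaled learning rates. \citet{jin} found sharp finite-horizon rates for Lipschitz smooth objectives when $\beta_2=1-1/K$. Their lower bounds, like the earlier ones of \citet{chezhegov}, use large noise values that inflate the denominator, and our counterexample relies on the same mechanism.

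None of these results contains the theorem of \citet{oowada}, and theirs is the only earlier proof that we know. From it we keep the moment bounds for the two averages, the interpolation $\min\{1,t\}\le t^a$ for $a\in(0,1]$, and H\"older's inequality with exponent $\pp/(1+\pp)$. That proof compares the scaled preconditioners of two consecutive steps. It therefore needs a three-way splitting of the error, a summation by parts, estimates of gradient differences, and two separate perturbation bounds. It also handles the bias correction through an infinite product. None of these steps is needed here, and we use none of its lemmas.

\textbf{Contributions.} Table \ref{tab} compares the resulting rates.
\begin{enumerate}
\item A short proof. We prove an explicit bound for all parameter schedules. It gives the non-asymptotic bound of \citet{oowada} whenever their proof applies, and also for the schedule of Table \ref{tab}, where it does not.
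\item The asymptotic rate. We prove the printed rate $O(1/\sum_{k\le K}\alpha_k)$, which does not follow from the non-asymptotic bound. The same argument removes the exponent $\pp/(1+\pp)$ from their best rate.
\item The need for a condition on $\beta_{2,k}$. With no such condition, both parts of the printed theorem are false for every $\pp<2$. For polynomial schedules our condition is then sharp, except possibly at one endpoint.
\end{enumerate}

\section{Preliminary and Averaging Weights}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\op$ is the operator norm, and $\odot$ is the entrywise product. The goal is to minimize the expected risk $f(\bm x):=\E_{\xi\sim\mathcal D}[F(\bm x;\xi)]$ over $\mathbb R^d$ by Algorithm \ref{algo}, whose inputs are deterministic. The samples $\xi_1,\xi_2,\dots$ are independent with law $\mathcal D$, and $\E_{\xi_k}$ denotes expectation conditional on $\xi_1,\dots,\xi_{k-1}$.

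\begin{algorithm}[htbp]
\caption{Vanilla Adam \citep{kingma}}
\label{algo}
\begin{algorithmic}
\REQUIRE $\bm x_1\in\mathbb R^d$, \ $\alpha_k\ge0$, \ $\beta_{1,k},\beta_{2,k}\in[0,1)$, \ $\epsilon>0$, \ $\bm m_0=\bm v_0=\bm 0$.
\FOR{$k=1,2,\dots$}
\STATE $\bm g_k\gets\nabla F(\bm x_k;\xi_k)$
\STATE $\bm m_k\gets\beta_{1,k}\bm m_{k-1}+(1-\beta_{1,k})\bm g_k$, \quad $\hat{\bm m}_k\gets\bm m_k/(1-\prod_{l=1}^k\beta_{1,l})$
\STATE $\bm v_k\gets\beta_{2,k}\bm v_{k-1}+(1-\beta_{2,k})\bm g_k\odot\bm g_k$, \quad $\hat{\bm v}_k\gets\bm v_k/(1-\prod_{l=1}^k\beta_{2,l})$
\STATE $H_k\gets\diag(\epsilon+\sqrt{\hat v_{k,i}})$, \quad $\bm x_{k+1}\gets\bm x_k-\alpha_kH_k^{-1}\hat{\bm m}_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The assumptions on the problem are those of \citet{oowada}.
\begin{condition}
There are constants $f_\star\in\mathbb R$, $L_\hh,G>0$, $\sigma\ge0$, $\hh\in(0,1]$ and $\pp\in(1,2]$ such that, almost surely and for all $k$:
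\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} $f(\bm x_k)\ge f_\star$;
\item\label{c2} $f$ is differentiable, and $\|\nabla f(\bm x)-\nabla f(\bm y)\|\le L_\hh\|\bm x-\bm y\|^\hh$ for all $\bm x,\bm y\in\mathbb R^d$;
\item\label{c3} $\|\nabla f(\bm x_k)\|\le G$;
\item\label{c4} $\E_{\xi_k}[\bm g_k]=\nabla f(\bm x_k)$;
\item\label{c5} $\E_{\xi_k}[\|\bm g_k-\nabla f(\bm x_k)\|^\pp]\le\sigma^\pp$.
\end{enumerate}
\end{condition}
Put $M:=G+\sigma$. Integrating \ref{c2} along a segment gives \eqref{eq:descent} below. The inequalities of Minkowski and Jensen, applied to \ref{c3} and \ref{c5}, give \eqref{eq:moment}:
\begin{align}
f(\bm y)&\le f(\bm x)+\langle\nabla f(\bm x),\bm y-\bm x\rangle+L_\hh\|\bm y-\bm x\|^{1+\hh},\label{eq:descent}\\
\E_{\xi_k}[\|\bm g_k\|^t]&\le M^t\qquad(0<t\le\pp).\label{eq:moment}
\end{align}

Unrolling the recursions gives $\hat{\bm m}_k=\sum_{j\le k}u_{k,j}\bm g_j$ and $\hat{\bm v}_k=\sum_{j\le k}w_{k,j}\,\bm g_j\odot\bm g_j$, where
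\[
u_{k,j}:=\frac{(1-\beta_{1,j})\prod_{l=j+1}^k\beta_{1,l}}{1-\prod_{l=1}^k\beta_{1,l}},\qquad
w_{k,j}:=\frac{(1-\beta_{2,j})\prod_{l=j+1}^k\beta_{2,l}}{1-\prod_{l=1}^k\beta_{2,l}}.
\]
The numerators telescope, so $\sum_{j\le k}u_{k,j}=\sum_{j\le k}w_{k,j}=1$. The formulas also show that
\begin{equation}\label{eq:weights}
u_{k,k}\ge1-\beta_{1,k},\qquad
1-\beta_{2,k}\le w_{k,k}\le\frac{1-\beta_{2,k}}{1-\beta_{2,1}},\qquad
w_{k,j}=(1-w_{k,k})\,w_{k-1,j}\quad(j<k).
\end{equation}
The size of Adam's denominator will be controlled by
\[
W_K:=\max_{k\le K}\sum_{j\le k}w_{k,j}^{\pp/2},\qquad W:=\sup_KW_K .
\]
If $\pp=2$, then $W=1$ for every schedule. For general $\pp$, the following condition makes $W$ finite.
\begin{condition}\leavevmode
\begin{enumerate}[label=(C\arabic*),start=6]
\item\label{c6} Either (a) $\bar\beta_2:=\sup_k\beta_{2,k}<1$, or (b) $\sum_{k=1}^\infty(1-\beta_{2,k})^{\pp/2}<\infty$.
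\end{enumerate}
\end{condition}
Indeed, in case (a), \eqref{eq:weights} gives $w_{k,j}\le\bar\beta_2^{\,k-j}$, so $W\le1/(1-\bar\beta_2^{\pp/2})$. In case (b), it gives $W\le\sum_jw_{j,j}^{\pp/2}<\infty$.

\section{Analysis for Expected Risk Under Heavy-Tailed Noise}
Write $A_K:=\sum_{k=1}^K\alpha_k$, $\theta:=\pp/(1+\pp)$, and
\[
R_K:=f(\bm x_1)-f_\star+\frac{2GM}{\epsilon}\sum_{k=1}^K\alpha_k\beta_{1,k}
+\Big(\frac M\epsilon\Big)^{1+\hh}\sum_{k=1}^K\bigg\{L_\hh\alpha_k^{1+\hh}+G\alpha_k\Big(\frac{1-\beta_{2,k}}{1-\beta_{2,1}}\Big)^{\hh/2}\bigg\}.
\]
Appendix \ref{app:main} proves the following theorem and its corollary.

\begin{theorem}\label{thm:main}
Assume \ref{c1}--\ref{c5} and $1+\hh\le\pp$, and let $(\bm x_k)$ be the iterates of Algorithm \ref{algo}.
\begin{enumerate}[label=1-(\roman*)]
\item\label{part1} For every $K$ with $A_K>0$,
\begin{equation}\label{eq:main}
\min_{1\le k\le K}\E[\|\nabla f(\bm x_k)\|^2]\le\frac1{A_K}\sum_{k=1}^K\alpha_k\E[\|\nabla f(\bm x_k)\|^2]
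\le G^{2(1-\theta)}\bigg(\frac{(\epsilon+MW_K^{1/\pp})R_K}{A_K}\bigg)^{\theta}.
\end{equation}
If $W<\infty$, in particular under \ref{c6} or when $\pp=2$, the right-hand side is at most
\begin{equation}\label{eq:four}
Q_1\Big(\frac1{A_K}\Big)^\theta+Q_2\Big(\frac{\sum_{k=1}^K\alpha_k\beta_{1,k}}{A_K}\Big)^\theta
+Q_3\Big(\frac{\sum_{k=1}^K\alpha_k^{1+\hh}}{A_K}\Big)^\theta
+Q_4\Big(\frac{\sum_{k=1}^K\alpha_k(1-\beta_{2,k})^{\hh/2}}{A_K}\Big)^\theta,
\end{equation}
with $Q_1,\dots,Q_4$ independent of $K$.
\item\label{part2} Under \ref{c6}(b), there is a constant $Q$ such that, for every $K$,
\begin{equation}\label{eq:linear}
\sum_{k=1}^K\alpha_k\E[\|\nabla f(\bm x_k)\|^2]\le Q(1+R_K).
\end{equation}
Consequently, if \ref{c6} holds and
\begin{equation}\label{eq:sums}
\sum_{k=1}^\infty\alpha_k=\infty,\quad\sum_{k=1}^\infty\alpha_k^{1+\hh}<\infty,\quad\sum_{k=1}^\infty\beta_{1,k}^2<\infty,\quad\sum_{k=1}^\infty\alpha_k(1-\beta_{2,k})^{\hh/2}<\infty,
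\end{equation}
then $\min_{1\le k\le K}\E[\|\nabla f(\bm x_k)\|^2]=O(1/A_K)$ and $\liminf_{k\to\infty}\E[\|\nabla f(\bm x_k)\|^2]=0$.
\end{enumerate}
\end{theorem}

These statements contain all the conclusions of Theorem 1 of \citet{oowada}. That theorem assumes $\alpha_k<1$ and has $\sum_k\beta_{1,k}$ in place of the smaller sum $\sum_k\alpha_k\beta_{1,k}$ in \eqref{eq:four}. We need neither $\alpha_k<1$ nor its assumption $\sup_k\beta_{1,k}<1$.

The one hypothesis absent from their statement is \ref{c6}, and Proposition \ref{prop:counter} shows that it cannot simply be dropped. Their proof does use it: their Lemma 1 assumes case (a), and their constants $Q_1,\dots,Q_4$ depend on $\bar\beta_2$ through that lemma. Case (a) is incompatible with \eqref{eq:sums}, so it is the new case (b) that gives convergence.

\begin{corollary}\label{cor}
Assume \ref{c1}--\ref{c5} and $1+\hh\le\pp$. Let $\sum_k\beta_{1,k}<\infty$, $\alpha_k=\alpha_{\max}k^{-r}$ and $\beta_{2,k}=1-\tilde\beta_2k^{-s}$, where $\alpha_{\max}>0$, $\tilde\beta_2\in(0,1)$, $r\in[\frac1{1+\hh},1]$ and $s>\max\{2(1-r)/\hh,\,2/\pp\}$. Then
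\[
\min_{1\le k\le K}\E[\|\nabla f(\bm x_k)\|^2]=
\begin{cases}
O\big(K^{-(1-r)}\big)&\text{if }\frac1{1+\hh}<r<1,\\[2pt]
O(1/\log K)&\text{if }r=1,\\[2pt]
O\big(\log K/K^{\hh/(1+\hh)}\big)&\text{if }r=\frac1{1+\hh}.
\end{cases}
\]
\end{corollary}
Corollary 1 of \citet{oowada} states these rates raised to the power $\theta\le2/3$, for $s>2(1-r)/\hh$. At the best choice $r=1/(1+\hh)$ we have $2(1-r)/\hh=2/(1+\hh)\ge2/\pp$. Their best rate is therefore proved, and improved, with no added hypothesis.

\subsection{Non-Convergence under Pareto Noise}
The next result, proved in Appendix \ref{app:counter}, explains the threshold $2/\pp$. It is not used in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:counter}
Let $1<1+\hh\le\pp<2$, $r\in(\frac1{1+\hh},1]$ and $0<s<2/\pp$. Take $\beta_{1,k}=0$, $\alpha_k=\alpha_{\max}k^{-r}$ and $\beta_{2,k}=1-\tilde\beta_2k^{-s}$ with $\alpha_{\max},\tilde\beta_2\in(0,1)$. There are a one-dimensional problem satisfying \ref{c1}--\ref{c5} and a constant $c>0$ such that
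\[
\min_{1\le k\le K}\E[f'(x_k)^2]\ge cK^{-\rho}\qquad\text{for all }K,
\]
where $\rho=0$ if $r=1$, and $\rho<1-r$ if $r<1$.
\end{proposition}
For $r=1$, these schedules satisfy \eqref{eq:sums} and every other printed hypothesis, and \eqref{eq:four} tends to zero. Both parts of the printed theorem therefore fail, for instance when $\alpha_k=1-\beta_{2,k}=1/(2k)$. More generally, let $\pp<2$ and consider any schedule of this form that satisfies \eqref{eq:sums}. The rate $O(1/A_K)$ holds for all problems if $s>2/\pp$, and fails for some problem if $s<2/\pp$.

\section{Conclusion}
The heavy-tailed convergence bound for vanilla Adam follows from the descent inequality, one comparison of denominators, and H\"older's inequality. Replacing the last step by a change of measure gives the rate of SGD. Some restriction on $\beta_{2,k}$ is unavoidable, but we have not classified all schedules outside \ref{c6}. In particular, we leave open whether the rate $O(1/A_K)$ holds when $s=2/\pp$, or when $\pp=2$ and $s\le1$. In the latter case, \ref{part1} and \eqref{eq:sums} still give the rate $O(A_K^{-2/3})$.

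\begin{thebibliography}{99}
\small
\bibitem[Chezhegov et~al.(2025)]{chezhegov} S.~Chezhegov, Y.~Klyukin, A.~Semenov, A.~Beznosikov, A.~Gasnikov, S.~Horv\'ath, M.~Tak\'a\v{c}, and E.~Gorbunov. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. In \emph{ICML}, 2025.
\bibitem[Chow(1965)]{chow} Y.~S. Chow. Local convergence of martingales and the law of large numbers. \emph{Ann. Math. Statist.}, 36:552--558, 1965.
\bibitem[D\'efossez et~al.(2022)]{defossez} A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{Transactions on Machine Learning Research}, 2022.
\bibitem[Fatkhullin et~al.(2025)]{fatkhullin} I.~Fatkhullin, F.~H\"ubler, and G.~Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.
\bibitem[Jin et~al.(2026)]{jin} R.~Jin, H.~Zhou, X.~Bai, and Z.~Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.
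\bibitem[Kavis et~al.(2022)]{kavis} A.~Kavis, K.~Y. Levy, and V.~Cevher. High probability bounds for a class of nonconvex algorithms with AdaGrad stepsize. arXiv:2204.02833, 2022.
\bibitem[Kingma and Ba(2015)]{kingma} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.
\bibitem[Liu(2026a)]{liua} Z.~Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026a.
\bibitem[Liu(2026b)]{liub} Z.~Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026b.
\bibitem[Oowada and Iiduka(2026)]{oowada} K.~Oowada and H.~Iiduka. On the convergence of vanilla Adam under heavy-tailed noise and index sampling. arXiv:2611.03201, 2026.
\bibitem[Pang(2026)]{pang} Y.~Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.
\bibitem[Reddi et~al.(2018)]{reddi} S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.
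\bibitem[Robbins and Monro(1951)]{robbins} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.
\bibitem[Simsekli et~al.(2019)]{simsekli} U.~\c{S}im\c{s}ekli, L.~Sagun, and M.~G\"urb\"uzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. In \emph{ICML}, 2019.
\bibitem[Ward et~al.(2019)]{ward} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In \emph{ICML}, 2019.
\bibitem[Yamada et~al.(2026)]{yamada} R.~Yamada, N.~Sato, and H.~Iiduka. Vanilla SGD with momentum survives heavy-tailed noise: Convergence analysis without gradient clipping or normalization. arXiv:2607.08104, 2026.
\bibitem[Zaheer et~al.(2018)]{zaheer} M.~Zaheer, S.~J. Reddi, D.~Sachan, S.~Kale, and S.~Kumar. Adaptive methods for nonconvex optimization. In \emph{NeurIPS}, 2018.
\end{thebibliography}

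\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $K$, and write $q:=1+\hh$, $\nabla_k:=\nabla f(\bm x_k)$ and $X_k:=\langle\nabla_k,H_k^{-1}\bm g_k\rangle$.

\begin{lemma}\label{lem}
Let $Z\ge0$ be a random variable with mean one, and put $\tilde\E[Y]:=\E[ZY]$. If $\kappa\ge0$ satisfies $\tilde\E[\|H_k^{-1}\bm g_j\|^q]\le\kappa^q$ for all $j\le k\le K$, then
\[
\sum_{k=1}^K\alpha_k\tilde\E[X_k]\le f(\bm x_1)-f_\star+2G\kappa\sum_{k=1}^K\alpha_k\beta_{1,k}+L_\hh\kappa^q\sum_{k=1}^K\alpha_k^q .
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:descent} to each step and sum. By \ref{c1} and \ref{c3}, almost surely,
\[
\sum_{k=1}^K\alpha_kX_k\le f(\bm x_1)-f_\star+\sum_{k=1}^K\Big\{G\alpha_k\|H_k^{-1}(\hat{\bm m}_k-\bm g_k)\|+L_\hh\alpha_k^q\|H_k^{-1}\hat{\bm m}_k\|^q\Big\}.
\]
Since $\hat{\bm m}_k=\sum_{j\le k}u_{k,j}\bm g_j$ is a convex combination, $\tilde\E[\|H_k^{-1}\hat{\bm m}_k\|^q]\le\kappa^q$. The weights in $\hat{\bm m}_k-\bm g_k=\sum_{j<k}u_{k,j}(\bm g_j-\bm g_k)$ add up to $1-u_{k,k}\le\beta_{1,k}$, so $\tilde\E[\|H_k^{-1}(\hat{\bm m}_k-\bm g_k)\|]\le2\kappa\beta_{1,k}$.
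\end{proof}

\begin{proof}[Proof of \ref{part1}]
\emph{The bias.} Let $D_k:=\diag\big(\epsilon+(\sum_{j<k}w_{k,j}g_{j,i}^2)^{1/2}\big)$. This is $H_k$ with $\bm g_k$ replaced by $\bm 0$, so it does not depend on $\xi_k$. With $\tau_k:=\sqrt{w_{k,k}}\,\|\bm g_k\|/\epsilon$, the diagonal entries satisfy $\epsilon\le(D_k)_{ii}\le(H_k)_{ii}\le(D_k)_{ii}+\epsilon\tau_k$. Hence
\[
\|H_k^{-1}-D_k^{-1}\|_\op\le\epsilon^{-1}\min\{1,\tau_k\}\le\epsilon^{-1}\tau_k^\hh .
\]
Put $e_k:=G(M/\epsilon)^qw_{k,k}^{\hh/2}$. By \ref{c3}, \ref{c4} and \eqref{eq:moment},
\begin{equation}\label{eq:bias}
\E_{\xi_k}[X_k]\ge\langle\nabla_k,D_k^{-1}\nabla_k\rangle-\frac G\epsilon\,\E_{\xi_k}\big[\tau_k^\hh\|\bm g_k\|\big]\ge\frac{\|\nabla_k\|^2}{\|D_k\|_\op}-e_k .
\end{equation}
Since $\|H_k^{-1}\|_\op\le1/\epsilon$, Lemma \ref{lem} applies with $Z=1$ and $\kappa=M/\epsilon$. Together with \eqref{eq:bias} and the upper bound on $w_{k,k}$ in \eqref{eq:weights}, it gives
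\begin{equation}\label{eq:energy}
\sum_{k=1}^K\alpha_k\,\E\bigg[\frac{\|\nabla_k\|^2}{\|D_k\|_\op}\bigg]\le R_K .
\end{equation}

\emph{The denominator.} Because $t\mapsto t^{\pp/2}$ is subadditive, $(\|D_k\|_\op-\epsilon)^\pp\le\sum_{j<k}w_{k,j}^{\pp/2}\|\bm g_j\|^\pp$. By \eqref{eq:moment} and Minkowski's inequality, $\E[\|D_k\|_\op^\pp]\le(\epsilon+MW_K^{1/\pp})^\pp$ for $k\le K$. Let $J\in\{1,\dots,K\}$ be independent of the samples, with $\mathbb P(J=k)=\alpha_k/A_K$. Since $\pp(1-\theta)=\theta$, condition \ref{c3}, H\"older's inequality and \eqref{eq:energy} give
\[
\E[\|\nabla_J\|^2]\le G^{2(1-\theta)}\,\E\bigg[\Big(\frac{\|\nabla_J\|^2}{\|D_J\|_\op}\Big)^{\theta}\big(\|D_J\|_\op^\pp\big)^{1-\theta}\bigg]
\le G^{2(1-\theta)}\Big(\frac{R_K}{A_K}\Big)^\theta\big(\epsilon+MW_K^{1/\pp}\big)^\theta .
\]
This is \eqref{eq:main}. The form \eqref{eq:four} follows from $W_K\le W$ and the subadditivity of $t\mapsto t^\theta$.
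\end{proof}

\begin{proof}[Proof of \ref{part2}]
Assume \ref{c6}(b). We apply Lemma \ref{lem} again, with a weight $Z$ that cancels the denominator in \eqref{eq:energy}. For $j\le K$, let
\[
\lambda_j:=\big(1+w_{K,j}\|\bm g_j\|^2/\epsilon^2\big)^{1/2},\qquad c_j:=\E_{\xi_j}[\lambda_j]\ge1,\qquad Z_j:=\prod_{l\le j}\frac{\lambda_l}{c_l},\qquad Z:=Z_K .
\]
Then $(Z_j)$ is a martingale with $Z_0=1$. So if $Y$ depends only on $\xi_1,\dots,\xi_j$ and is nonnegative or $\tilde\E$-integrable,
\begin{equation}\label{eq:tilt}
\tilde\E[Y]=\E\Big[\frac{Z_{j-1}}{c_j}\,\E_{\xi_j}[\lambda_jY]\Big],\qquad\text{where}\quad\E\Big[\frac{Z_{j-1}}{c_j}\Big]\le1 .
\end{equation}

\emph{The weight changes the errors only by a constant factor.} Let $j\le k\le K$. By \eqref{eq:weights}, $w_{k,j}\ge w_{K,j}$, so $(H_k)_{ii}\ge\epsilon+\sqrt{w_{K,j}}\,|g_{j,i}|$. The map $t\mapsto t/(\epsilon+\sqrt{w_{K,j}}\,t)$ is increasing on $[0,\infty)$, so each coordinate of $H_k^{-1}\bm g_j$ has modulus at most $\|\bm g_j\|/(\epsilon\lambda_j)$. Thus
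\begin{equation}\label{eq:cancel}
\|H_k^{-1}\bm g_j\|\le\frac{\sqrt d\,\|\bm g_j\|}{\epsilon\lambda_j}.
\end{equation}
Taking $Y=(\|\bm g_j\|/\lambda_j)^q$ in \eqref{eq:tilt} shows that Lemma \ref{lem} applies with $\kappa=\sqrt d\,M/\epsilon$. Next, $1-1/\lambda_k\le\min\{1,\tau_k\}\le\tau_k^\hh$, so \eqref{eq:cancel} gives $|(\lambda_k-1)X_k|\le\sqrt d\,(G/\epsilon)\tau_k^\hh\|\bm g_k\|$. With \eqref{eq:bias}, this yields
\[
\E_{\xi_k}[\lambda_kX_k]\ge\frac{\|\nabla_k\|^2}{\|D_k\|_\op}-(1+\sqrt d)\,e_k .
\]
Now take $Y=X_k$ in \eqref{eq:tilt} and use Lemma \ref{lem}. As $\sqrt d$, $d^{q/2}$ and $1+\sqrt d$ are at most $2d$,
\begin{equation}\label{eq:energy2}
\sum_{k=1}^K\alpha_k\,\E\bigg[\frac{Z_{k-1}}{c_k}\,\frac{\|\nabla_k\|^2}{\|D_k\|_\op}\bigg]\le2dR_K .
\end{equation}

\emph{The weight dominates the denominator.} We have $\lambda_j\le\lambda_j^\pp\le1+w_{K,j}^{\pp/2}\|\bm g_j\|^\pp/\epsilon^\pp$, so $\prod_{j\le K}c_j\le B:=\exp(WM^\pp/\epsilon^\pp)$. By \ref{c6}(b) and \eqref{eq:weights}, there is $k_0$, independent of $K$, with $\sum_{l>k_0}w_{l,l}\le1/2$. For $k_0\le k\le K$ and $j<k$, it follows that $w_{K,j}=w_{k,j}\prod_{l=k+1}^K(1-w_{l,l})\ge w_{k,j}/2$. Hence, for these $k$,
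\[
\|D_k\|_\op\le\epsilon+\epsilon\Big(2\sum_{j<k}(\lambda_j^2-1)\Big)^{1/2}\le3\epsilon\prod_{j<k}\lambda_j\le3\epsilon B\,\frac{Z_{k-1}}{c_k}.
\]
Insert this into \eqref{eq:energy2}, and use \ref{c3} for $k<k_0$. We obtain $\sum_{k=1}^K\alpha_k\E[\|\nabla_k\|^2]\le G^2A_{k_0}+6d\epsilon BR_K$, which is \eqref{eq:linear}.

Finally, assume \ref{c6} and \eqref{eq:sums}. The first and last conditions in \eqref{eq:sums} rule out case (a), so \eqref{eq:linear} holds. Since $q\le2$, we have $\sum_k\alpha_k^2<\infty$, and hence $\sum_k\alpha_k\beta_{1,k}<\infty$ by the Cauchy--Schwarz inequality. So $R_K$ is bounded and $\sum_{k=1}^\infty\alpha_k\E[\|\nabla_k\|^2]<\infty$. As $A_K\to\infty$, both remaining claims follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $s\pp/2>1$, \ref{c6}(b) holds. Since $r+s\hh/2>1$, we have $R_K=O(\sum_{k\le K}k^{-rq})$, which is $O(1)$ if $rq>1$ and $O(\log K)$ if $rq=1$. Divide \eqref{eq:linear} by $A_K$, which is at least $\alpha_{\max}K^{1-r}$ if $r<1$ and at least $\alpha_{\max}\log K$ if $r=1$.
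\end{proof}

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
\begin{proof}
\emph{The problem.} Let $a:=\min\{s,1\}$, so that $2a/s=\min\{2,2/s\}>\pp$. Choose
\[
\nu\in(\pp,\,2a/s),\qquad\gamma\in(s/2,\,a/\nu),\qquad\delta\in(0,\,\gamma-s/2),
\]
with $\delta<1-r$ if $r<1$. Let $\xi$ be symmetric with $\mathbb P(|\xi|>t)=t^{-\nu}$ for $t\ge1$, and set
\[
f(x):=\int_{-\infty}^x(1+|t|)^{-1-\delta}\,dt,\qquad F(x;\xi):=f(x)+x\xi,\qquad x_1:=0 .
\]
Then $f\ge0$ and $0<f'\le1$. The derivative $f'$ is bounded and Lipschitz, hence $\hh$-H\"older. Moreover $g_k=f'(x_k)+\xi_k$, where $\xi_k$ has mean zero and a finite $\pp$-th moment. So \ref{c1}--\ref{c5} hold. Below, $C$ denotes a positive, almost surely finite random variable that does not depend on $k$ and may change at each occurrence.

\emph{The denominator grows.} Let $S_k$ be the set of integers $j$ with $k-k^a/2\le j<k$. Since $a\le1$ and $a\le s$, there is $c_0>0$ such that, for all large $k$ and all $j\in S_k$,
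\[
w_{k,j}\ge(1-\beta_{2,j})\prod_{l=j+1}^k\beta_{2,l}\ge\tilde\beta_2k^{-s}\big(1-(2/k)^s\big)^{k^a/2}\ge c_0k^{-s}.
\]
The probabilities $\mathbb P(\max_{j\in S_k}|\xi_j|\le k^\gamma)\le\exp(-\lfloor k^a/2\rfloor k^{-\gamma\nu})$ are summable, because $\gamma\nu<a$. Let $D_k$ be as in Appendix \ref{app:main}. By the Borel--Cantelli lemma, almost surely $D_k\ge\sqrt{c_0}\,k^{-s/2}(k^\gamma-1)$ for all large $k$. As $D_k\ge\epsilon$ always,
\begin{equation}\label{eq:grow}
1/H_k\le1/D_k\le Ck^{-\delta}\qquad\text{for all }k.
\end{equation}

\emph{The case $r=1$.} By \eqref{eq:grow}, $|x_{k+1}-x_k|\le Ck^{-1-\delta}(1+|\xi_k|)$. The series $\sum_kk^{-1-\delta}(1+|\xi_k|)$ has finite mean, so $\sup_k|x_k|<\infty$ almost surely. Thus $f'(x_k)^2\ge1/C$ for all $k$, and we take $c:=\E[1/C]>0$.

\emph{The case $r<1$.} The update is $x_{k+1}=x_k-\alpha_k\phi_k(g_k)$, where
\[
\phi_k(t):=\frac{t}{\epsilon+\sqrt{(D_k-\epsilon)^2+w_{k,k}t^2}} .
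\]
This function is odd, does not depend on $\xi_k$, and satisfies $0\le\phi_k'\le1/D_k$. Write $x_k=-N_k-y_k$ with
\[
N_k:=\sum_{j<k}\alpha_j\phi_j(\xi_j),\qquad y_k:=\sum_{j<k}\alpha_j\big(\phi_j(g_j)-\phi_j(\xi_j)\big)\ge0 .
\]
By symmetry, $(N_k)$ is a martingale. A martingale converges almost surely if the $\pp$-th absolute moments of its increments are summable for some $\pp\in[1,2]$ \citep{chow}. This applies here because $|\phi_j(\xi_j)|\le|\xi_j|/\epsilon$ and $r\pp>1$. So $|N_k|\le C$, and $1+|x_k|$ and $1+y_k$ are within a factor $C$ of each other. By \eqref{eq:grow},
\[
0\le y_{k+1}-y_k\le\frac{\alpha_kf'(x_k)}{D_k}\le\frac{Ck^{-r-\delta}}{1+y_k},
\qquad\text{so}\qquad(1+y_{k+1})^2-(1+y_k)^2\le Ck^{-r-\delta}.
\]
Summing gives $(1+|x_k|)^2\le Ck^{1-r-\delta}$. Therefore $f'(x_k)^2\ge k^{-\rho}/C$ with $\rho:=(1+\delta)(1-r-\delta)\in(0,1-r)$, and again we take $c:=\E[1/C]>0$.
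\end{proof}

\end{document}
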